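\documentclass[runningheads,a4paper]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\QED}{\hspace*{\fill}$\Box$}
\newcommand{\EOE}{\hspace*{\fill}$\blacksquare$}
\newcommand{\A}{{\cal A}}
\newcommand{\D}{{\cal D}}
\newcommand{\G}{{\cal G}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\oy}{{\overline y}}
\newcommand{\ou}{{\overline u}}
\newcommand{\ow}{{\overline w}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pos}{{\sf Pos}}
\newcommand{\err}{{\sf err}}
\newcommand{\dom}{{\sf dom}}
\newcommand{\ite}[3]{{\sf if}~#1~{\sf then}~#2~{\sf else}~#3}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}{Example}

\begin{document}
\title{On Most General Solutions for Universally Quantified Parametric
Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Most General Solutions for Universally Quantified Constraints}
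\institute{}
\maketitle

\begin{abstract}
Let $\A$ be a structure with {\sf if}-{\sf then}-{\sf else} operations in
which existential quantifiers are witnessed by terms. Sofronie-Stokkermans
showed that parametric problems $\exists x\,\phi(x,\oy)$ then have most general
solutions. We extend this theorem to problems
$\exists f\,\forall z_1\dots z_k\,\phi(z_1,f(z_1),\dots,z_k,f(z_k),\oy)$, whose
unknowns are functions. We assume in addition that definable families have
finite VC-dimension and uniformly definable pointwise limits. This covers
linear real arithmetic and, with suitable function symbols, Presburger
arithmetic and the real field. We characterize the constraints for which a
pointwise substitution describes all solutions, and prove that it can be chosen
most general. A sufficient condition is a colourful Helly property which we
call finite width. For topologically closed constraints over the reals whose
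finite partial solutions extend to definable total ones, finite width is also
necessary for a most general solution of any form. In linear real arithmetic
finite width is decidable, and the substitution can be computed.
\end{abstract}

\section{Introduction}

In synthesis and verification one often needs a single expression which
describes all objects satisfying a specification with parameters $\oy$.
Consider a problem
\begin{equation}
\exists x\,\phi(x,\oy), \label{eq:fo}
\end{equation}
where $x$ is a finite tuple of unknowns. The main theorem of
Sofronie-Stokkermans \cite[Theorem~3]{SS26} provides such an expression for
theories with quantifier elimination in which the quantifier is witnessed by
{\sf if}-{\sf then}-{\sf else} terms $s$. Under the condition that
(\ref{eq:fo}) is solvable, $\sigma(x)=\ite{\phi(x,\oy)}{x}{s}$ is a most
general solution, and it fixes every tuple which satisfies $\phi$.

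Many specifications concern a function or an array, and relate its values at
arbitrary places. Monotonicity, Lipschitz conditions and bounds on the
oscillation are examples. This leads to problems
\begin{equation}
\exists f\,\Phi, \quad\text{where}\quad
\Phi=\forall z_1\dots\forall z_k\;\phi(z_1,f(z_1),\dots,z_k,f(z_k),\oy)
\label{eq:so}
\end{equation}
and $\phi$ is quantifier-free. Problem (\ref{eq:fo}) is the case in which $f$
has arity $0$. We study two questions:
\begin{itemize}
\item[(i)] To which problems of the form (\ref{eq:so}) does the theorem extend?
\item[(ii)] Can these problems be recognized and solved effectively?
\end{itemize}

The substitution above goes back to L\"owenheim \cite{Loewenheim}. Nipkow
\cite{Nipkow} used it for primal algebras and Burris \cite{Burris} for
discriminator varieties. It always works by testing the whole constraint. Such
a test is also available for the quantifier-free flat constraints on functions
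in \cite[Section~6]{SS26}, and in Wernhard's treatment of unknown predicates
\cite{Wernhard}, where the substituted formulae may contain quantifiers. For
$k=1$, the single invocation case of synthesis \cite{RKK}, each argument can be
treated separately. For $k\geq 2$ the method breaks down, because a term reads
only finitely many values of $f$ and in general cannot test $\Phi$.

We replace the global test by a test of one value, controlled by finitely many
auxiliary variables $\ou$:
\begin{equation}
\sigma(f)(z)=\ite{\theta(z,f(z),\ou,\oy)}{f(z)}{s(z,\ou,\oy)}. \label{eq:form}
\end{equation}
The obstruction to this is a long sequence of violations of $\phi$ which can be
resolved independently of each other. If the length of such sequences is
bounded, we say that $\Phi$ has {\em finite width}.

We assume that quantifiers are witnessed by terms, and that definable families
have finite VC-dimension and uniformly definable pointwise limits (assumptions
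(H1)--(H3) below). Under these assumptions we obtain the following results:
\begin{itemize}
\item If $\Phi$ has finite width, then $\exists f$ can be eliminated and $\Phi$
has a most general solution of the form (\ref{eq:form}). A weaker condition,
the existence of a {\em separator}, gives the same conclusion. It is necessary
and sufficient for a substitution of this form to describe all functions
satisfying $\Phi$ (Theorem~\ref{thm:main}). In arity $0$ we recover
\cite[Theorem~3]{SS26} for the fragment of all quantifier-free formulae,
without using (H2) or (H3).
\item If finite partial solutions extend to definable total ones, then finite
width is necessary for a most general solution of the form (\ref{eq:form})
(Theorem~\ref{thm:width}).
\item If, moreover, the structure is o-minimal over $\R$ and $\phi$ defines a
closed set, then finite width is necessary for a most general solution of
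{\em any} form (Theorem~\ref{thm:closed}). For instance, monotonicity has no
most general solution.
\item In linear real arithmetic we can decide whether the width is finite and,
if so, compute a most general solution (Theorem~\ref{thm:decide}).
\end{itemize}

Our obstruction is a variant of the ``complete tuples of missing edges'' which
Holmsen \cite{Holmsen} introduced as an abstraction of the colourful Helly
theorem. For graphs, excluding it is known to give polynomially many maximal
cliques \cite{BalasYu}. Here we need cliques of an infinite hypergraph to be
described by one formula, with parameters that can be found by terms. Our
negative results are related to lower bounds for local filters \cite{AJMR},
which repair a given function on a finite domain. They also exclude terms which
generate the solutions from arbitrary auxiliary functions.

\smallskip\noindent{\em Structure of the paper.}
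Section~\ref{sec:prelim} states the assumptions and the combinatorial facts we
use. Section~\ref{sec:constraints} defines solutions, width and separators.
Section~\ref{sec:mgs} constructs most general solutions.
Section~\ref{sec:closed} treats closed constraints, and
Section~\ref{sec:decide} gives the decision procedure.
Section~\ref{sec:conclusion} lists the questions which remain open.

\section{Preliminaries}
\label{sec:prelim}

\noindent{\em Notation:} Single letters may denote tuples. We write $\chi(A,c)$
for the set defined by a formula $\chi(v,w)$ when $w$ has the value $c$. A
{\em transversal} of sets $B_1,\dots,B_N$ is a tuple in
$B_1\times\dots\times B_N$; we often identify it with the set of its entries.

\subsection{Structures with if-then-else operations}

We fix a structure $\A$ with universe $A$ and two ground terms $0,1$ with
different values. As in the {\sf ite}-expansions of \cite{SS26},
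$\ite{\chi}{s}{s'}$ is a term for every quantifier-free formula $\chi$ and all
terms $s,s'$. Truth and equivalence refer to $\A$, and ``definable'' allows
parameters from $A$.

A {\em definable family} is the collection of all sets $\chi(A,c)$ for one
formula $\chi$. A finite union of definable families of subsets of $A^p$ is
contained in a definable family, since extra parameters can select the formula.
We use the following assumptions:
\begin{description}
\item[(H1)] For every quantifier-free $\chi(x,w)$ there are terms $s(w)$ such
that $\A\models\exists x\,\chi(x,w)\rightarrow\chi(s(w),w)$.
\item[(H2)] Every definable family has finite VC-dimension.
\item[(H3)] For every definable family of subsets of $A^p$, its closure in the
product space $\{0,1\}^{A^p}$ is contained in a definable family.
\end{description}
(H1) follows from (A1)--(A3) of \cite{SS26}, taken for all quantifier-free
formulae. It implies quantifier elimination, so it holds for arbitrary formulae
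$\chi$. We call $s$ {\em witnessing terms}.

\begin{ex}\label{ex:theories}
The following structures, with {\sf ite} operations, satisfy (H1)--(H3):
\begin{itemize}
\item linear real arithmetic $LI(\R)$, with rational coefficients;
\item Presburger arithmetic over ${\mathbb Z}$, with rounded division by
positive integers;
\item the real field, with symbols for all functions definable without
parameters.
\end{itemize}
For (H1) see \cite{LW}, \cite{Cooper} and \cite[Chapter~6]{vdD}, respectively.
Finite VC-dimension is preserved by Boolean combinations. The members of a
closure are limits along ultrafilters on the parameters, and such limits
commute with Boolean operations. By quantifier elimination it is therefore
enough to check (H2) and (H3) for congruences and for linear or polynomial
inequalities.

A congruence has finitely many instances. The sets $\{v\mid l(v)>c\}$, for a
fixed linear form $l$, form a chain. Their limits are empty, full, or of the
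form $l(v)>c'$ or $l(v)\geq c'$. A polynomial inequality has the form
$c\cdot m(v)>0$ for a fixed vector $m(v)$ of $N$ monomials, so its VC-dimension
is at most $N$. Its limits have the form ``among
$c_1\cdot m(v),\dots,c_N\cdot m(v)$ there is a non-zero number, and the first
one is positive''. Indeed, the limit is empty if $c=0$ almost everywhere.
Otherwise let $c_1$ be the limit of $c/\|c\|$, and continue by induction in the
hyperplane orthogonal to $c_1$. (See \cite{MS} for the general o-minimal
phenomenon.) \EOE
\end{ex}

\subsection{Set systems}

We need four classical facts. For the first two see \cite{VC,Matousek}.
\begin{description}
\item[(F1)] (Sauer--Shelah) A family of VC-dimension at most $e$ has at most
$(N+1)^e$ traces on a set of $N$ elements.
\item[(F2)] ($\eps$-approximations) For all $e$ and all rational $\eps>0$ one
can compute $M$ with the following property. For every family of VC-dimension
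at most $e$ on a finite set $X$, and every probability distribution $P$ on $X$,
there is a list $x_1,\dots,x_M\in X$ with
$\bigl|P(D)-|\{i\mid x_i\in D\}|/M\bigr|\leq\eps$ for all members $D$.
\item[(F3)] (Minimax theorem) Let $S$ be finite and non-empty, and let $\G$ be
a family of sets. Suppose that for every distribution on $S$ some member of
$\G$ has measure at least $1-\eps$. Then there is a finitely supported
distribution on $\G$ under which each element of $S$ is covered with
probability at least $1-\eps$.
\item[(F4)] (Sunflower lemma \cite{ER}) For all $m,M$ there is $R$ such that
every sequence of $R$ sets of size at most $m$ has a subsequence of length $M$
whose pairwise intersections are all equal.
\end{description}

\section{Universal constraints}
\label{sec:constraints}

We fix a constraint $\Phi$ as in (\ref{eq:so}), with $k\geq1$. The unknown $f$
ranges over all functions $A^d\rightarrow A^n$, so it stands for $n$ function
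symbols of arity $d\geq0$. Nested occurrences of $f$ are covered by this form:
a subterm $f(s)$ is replaced by $f(z')$, where $z'$ is a new universally
quantified tuple, under the premise $z'\approx s$. For a value $b$ of $\oy$,
let $S_b$ be the set of all functions satisfying $\Phi$.

\subsection{Solutions and most general solutions}

The terms in a substitution may contain individual variables and function
variables of any arity. Substitutions map individual variables to terms and
function variables to $\lambda$-abstractions of terms, and they fix $\oy$. A
valuation $\beta$ interprets function variables by arbitrary functions. It is
{\em admissible} if $S_{\beta(\oy)}\neq\emptyset$. We write $\sigma^\beta$ for
the function denoted by $\sigma(f)$ under $\beta$.

\begin{defi}[Solutions]
A substitution $\sigma$ is a {\em solution} if
$\sigma^\beta\in S_{\beta(\oy)}$ for every admissible $\beta$. It is {\em more
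general} than $\mu$ if there is a substitution $\delta$ such that
$\delta(\sigma(f))$ and $\mu(f)$ denote the same function under every
admissible $\beta$. A solution $\sigma$ is
\begin{itemize}
\item {\em most general} if it is more general than every solution;
\item {\em exhaustive} if for all $b$ and all $g\in S_b$ there is $\beta$ with
$\beta(\oy)=b$ and $\sigma^\beta=g$;
\item {\em pointwise} if in $\sigma(f)(z)$ function variables are applied only
to the tuple $z$.
\end{itemize}
\end{defi}
These solutions correspond to the conditional solutions of \cite{SS26}. As is
usual in the presence of auxiliary variables \cite{BaaderSnyder}, substitutions
are compared on the variables of the problem. In (\ref{eq:form}) the formula
$\theta$ and the terms $s$ contain no function variables, so such substitutions
are pointwise.

\subsection{Conflicts, width and separators}

A {\em point} is a pair $v=(z,a)\in A^d\times A^n$, with {\em site} $z$ and
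{\em value} $a$. A set of points is {\em functional} if no two of its points
have the same site. Fix $b$. A {\em $b$-conflict} is a functional set
$\{v_1,\dots,v_k\}$ such that $\phi(v_1,\dots,v_k,b)$ is false; the $v_i$ need
not be distinct. A set of points is {\em $b$-safe} if it contains no
$b$-conflict. A {\em partial solution} for $b$ is a functional $b$-safe set.

A safe set may have many points at one site. Every function whose graph lies in
a $b$-safe set belongs to $S_b$. Safety of a member of a definable family is a
first-order condition on its parameters and $b$.

\begin{defi}[Width]
A {\em free matching} of size $t$ is a sequence $C_1,\dots,C_t$ of
$b$-conflicts, for some $b$, all of whose transversals are partial solutions
for $b$. The {\em width} of $\Phi$ is the supremum of the sizes of its free
matchings.
\end{defi}

\begin{defi}[Separator]
A formula $\pi(v_1,\dots,v_t,\oy)$ with $t\geq1$ is a {\em separator} of length
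$t$ if for every $b$:
\begin{description}
\item[(S1)] $\pi(v_1,\dots,v_t,b)$ holds whenever $v_1,\dots,v_t$ lie on the
graph of one $g\in S_b$;
\item[(S2)] there are no $b$-conflicts $C_1,\dots,C_t$ with
$C_1\times\dots\times C_t\subseteq\pi(A,b)$.
\end{description}
\end{defi}
Subsequences of free matchings are free matchings. If the width is less than
$t$, then ``$\{v_1,\dots,v_t\}$ is a partial solution'' is a separator.

The next notion is a definable version of the embeddability conditions for
local theory extensions \cite{SS05}.

\begin{defi}[Extension property]
$\Phi$ has the {\em extension property} if, for every $b$, every non-empty
finite partial solution for $b$ lies on the graph of a definable function in
$S_b$.
\end{defi}
We call $\Phi$ a {\em range constraint} if the $z_i$ occur only as arguments of
$f$. Range constraints have the extension property, since one of the given
values can be repeated at all remaining sites.

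\begin{ex}\label{ex:finite}
The following constraints have finite width.
\begin{enumerate}
\item {\em Bounded oscillation:} $f(z_1)-f(z_2)\leq y$. If $a_1-a_2>b$ and
$a_1'-a_2'>b$, then $a_1-a_2'>b$ or $a_1'-a_2>b$. So the width is at most $1$.
\item Over the real field: ``any three points of the graph lie within vertical
distance $y$ of some line''. The lines close to a given point form a convex
subset of $\R^2$. By the colourful Helly theorem (cf.\ \cite{Holmsen}) the
width is at most $2$.
\item {\em Every quantifier-free constraint} with $k\geq1$ occurrences of $f$,
nested or not. Rewrite it in the form (\ref{eq:so}), innermost occurrences
first. In a conflict $v_1,\dots,v_k$, the site of $v_i$ is determined by $b$
and $v_1,\dots,v_{i-1}$. The transversals of a free matching are functional, so
by induction on $i$ all its conflicts coincide. A free matching of size $k$
would thus have a conflict as a transversal. \EOE
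\end{enumerate}
\end{ex}

\section{Constructing most general solutions}
\label{sec:mgs}

A definable family $\D$ of sets of points is a {\em cover} if, for all $b$, the
graph of every $g\in S_b$ lies in a $b$-safe member of $\D$. We first build
covers from separators. We then show that a suitable safe set can be selected
by terms.

\subsection{Covers and separators}

\begin{lem}\label{lem:count}
Assume (H2). For every definable family $\D$ and every $m\geq1$ there is
$N=N(\D,m)\geq2$ with the following property. Let $B_1,\dots,B_N$ be non-empty
sets of size at most $m$, and let $\G\subseteq\D$. If every transversal lies in
a member of $\G$, then some $B_i$ lies in a member of $\G$.
\end{lem}
{\em Proof:} Let $e$ be the VC-dimension of $\D$, and choose $N\geq2$ such that
$(mN+1)^e(1-1/m)^N<1$. A set which includes no $B_i$ contains at most a
fraction $(1-1/m)^N$ of the transversals. By (F1), $\G$ has at most $(mN+1)^e$
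traces on $\bigcup_iB_i$. So if no member of $\G$ includes a $B_i$, some
transversal lies in no member of $\G$. \QED

\medskip
For $N=N(\D,k)$, let $\pi_\D(v_1,\dots,v_N,\oy)$ say that some $\oy$-safe
member of $\D$ contains $v_1,\dots,v_N$. Lemma~\ref{lem:count}, applied to the
$b$-safe members, shows that $\pi_\D$ satisfies (S2). Hence {\em if $\D$ is a
cover, then $\pi_\D$ is a separator.}

The next lemma gives a converse. Its first step collects conflicts one at a
time, as in \cite{Holmsen}. Its second step uses the combination of minimax and
majority vote due to Moran and Yehudayoff \cite{MY}; compare also the uniform
honest definitions of \cite{CS}.

\begin{lem}\label{lem:cover}
Assume (H2) and (H3), and let $\pi$ be a separator of length $t$. There is a
definable family $\D$ such that, for every $b$, every non-empty set $S$ of
points with $S^t\subseteq\pi(A,b)$ lies in a $b$-safe member of $\D$. In
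particular, $\D$ is a cover.
\end{lem}
{\em Proof:} Put $\eps=1/(4k)$, $\eps_t=1/2$, and
$\eps_j=\eps\,\eps_{j+1}/(4k^t)$ for $0\leq j<t$. Fix $b$ and $S$. The families
constructed below depend on neither. In the first two steps $S$ is finite.

\smallskip\noindent
{\bf Step 1:} {\em There is a definable family $\D_0$ such that for every
distribution $P$ on $S$ some $b$-safe $D\in\D_0$ has $P(D)\geq1-\eps$.}

For a tuple $\tau$ of $j\leq t$ arbitrary points let
\[
\err(\tau)=P^{t-j}\bigl(\{s\in S^{t-j}\mid \neg\pi(\tau,s,b)\}\bigr).
\]
Take the largest $j\leq t$ for which there are $b$-conflicts $C_1,\dots,C_j$
such that $\err(\tau)\leq\eps_j$ for all $\tau\in T:=C_1\times\dots\times C_j$.
The value $j=0$ qualifies, because $S^t\subseteq\pi(A,b)$. The value $j=t$ does
not, by (S2) and because $\err$ is $0$ or $1$ on $t$-tuples. So $j<t$, and by
maximality the set
\[
D^+=\{v\mid \err(\tau,v)\leq\eps_{j+1}\text{ for all }\tau\in T\}
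\]
contains no $b$-conflict.

The sets $\{s\mid\neg\pi(\tau,v,s,b)\}$ belong to one definable family. By (H2)
and (F2) there is a list of tuples $s\in S^{t-j-1}$, of length depending only
on $\pi$, $k$ and $j$, with the following property. For all $\tau\in T$ and all
points $v$, the fraction $\err'(\tau,v)$ of entries with $\neg\pi(\tau,v,s,b)$
differs from $\err(\tau,v)$ by at most $\eps_{j+1}/4$. (For $j=t-1$ we have
$\err'=\err$.) Let
\[
D=\{v\mid \err'(\tau,v)\leq\eps_{j+1}/2\text{ for all }\tau\in T\}.
\]
Then $D\subseteq D^+$, so $D$ is $b$-safe. If $v\notin D$, then
$\err(\tau,v)>\eps_{j+1}/4$ for some $\tau\in T$. The $P$-average of
$\err(\tau,v)$ over $v$ is $\err(\tau)\leq\eps_j$. By Markov's inequality,
\[
P(S\setminus D)\leq k^j\cdot 4\eps_j/\eps_{j+1}\leq\eps .
\]
For each $j$ the set $D$ is defined by a fixed formula, whose parameters are
$b$, the conflicts and the list. Let $\D_0$ contain these $t$ families.

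\smallskip\noindent
{\bf Step 2:} {\em There is a definable family $\D_1$ such that $S$ lies in a
$b$-safe member of $\D_1$.}

By Step~1 and (F3), there is a distribution on finitely many $b$-safe members
of $\D_0$ which covers each point of $S$ with probability at least $1-\eps$.
Choose a defining parameter for each of these members. Apply (H2) and (F2) to
the formula defining $\D_0$, with the roles of points and parameters exchanged.
We obtain $b$-safe sets $D_1,\dots,D_M\in\D_0$, with $M$ depending only on
$\D_0$ and $k$, such that $S$ is contained in
\[
D=\{v\mid v\notin D_i\text{ for at most }2\eps M\text{ indices }i\}.
\]
Since $k\cdot2\eps M<M$, any $k$ points of $D$ lie in a common $D_i$. Hence $D$
is $b$-safe. The sets of this form make up a definable family $\D_1$.

\smallskip\noindent
{\bf Step 3:} Now let $S$ be arbitrary. Conflicts are finite, so the $b$-safe
sets in the closure of $\D_1$ form a compact space. For every non-empty finite
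$S_0\subseteq S$, those which include $S_0$ form a closed subset, and this
subset is non-empty by Step~2. By compactness one of them includes $S$. By (H3)
the closure of $\D_1$ is contained in a definable family $\D$. \QED

\subsection{Selecting a safe set by terms}
\label{sec:cert}

Let $\mu$ be a solution of any form. Its function variables may be nested and
applied to arbitrary terms. Without loss of generality $\mu(f)$ contains a
single, vector-valued function variable $h$. To achieve this, pad all argument
lists with $0$ to a common positive length. This does not change the functions
which $\mu(f)$ can denote, and a substitution undoes it. We call the argument
tuples of $h$ {\em locations}. Let $\ow$ consist of $\oy$ and the other free
individual variables of $\mu(f)$.

Number the occurrences of $h$ in $\mu(f)(z)$ as $1,\dots,q$, innermost first,
and fix a value $c$ of $\ow$. A {\em certificate} for a point $(z,a)$ is a list
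\[
\kappa=((\ell_1,a_1),\dots,(\ell_q,a_q))
\]
which describes a partial function and has the following property: if each
occurrence $i$ of $h$ is given the value $a_i$, then the argument of occurrence
$i$ evaluates to $\ell_i$, and $\mu(f)(z)$ evaluates to $a$. This is a
first-order condition on $z,a,\kappa,c$. If $\beta(\ow)=c$, a point lies on the
graph of $\mu^\beta$ iff it has a certificate contained in $\beta(h)$.

Two partial functions are {\em compatible} if they agree on their common
locations. Pairwise compatible certificates extend to a total function.
Therefore:
\begin{description}
\item[(C)] If $c$ gives $\oy$ a value $b$ with $S_b\neq\emptyset$, then points
with pairwise compatible certificates lie on the graph of one function in
$S_b$.
\end{description}
For a finite partial function $K$, let $\Pos(K,c)$ be the set of points with a
certificate compatible with $K$. It shrinks as $K$ grows. It includes the graph
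of $\mu^\beta$ whenever $K\subseteq\beta(h)$ and $\beta(\ow)=c$. If $K$ ranges
over lists of a fixed length, the sets $\Pos(K,c)$ lie in a definable family.

The next proof repeatedly reads the locations of certificates, in the manner of
Blum and Impagliazzo \cite{BI}. We use the sunflower lemma to bound the number
of rounds.

\begin{lem}\label{lem:query}
Assume (H1) and (H2). Let $\D$ be a cover, $N=N(\D,k)$, and let $\mu$ be a
solution. There is a list of terms in $\ow$ and $h$ whose value under every
admissible $\beta$ is a partial function $K\subseteq\beta(h)$ with
$\Pos(K,\beta(\ow))^N\subseteq\pi_\D(A,\beta(\oy))$.
\end{lem}
{\em Proof:} We define lists of terms $K_0,K_1,\dots$, starting with the empty
list. Given $K_{i-1}$, take witnessing terms for the statement
\begin{quote}
``there are points $v_1,\dots,v_N$ with $\neg\pi_\D(v_1,\dots,v_N,\oy)$, and
certificates $\kappa_1,\dots,\kappa_N$ for them, each compatible with
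$K_{i-1}$''.
\end{quote}
Obtain $K_i$ by appending $(\ell,h(\ell))$ for each of the $qN$ terms $\ell$
which denote locations of $\kappa_1,\dots,\kappa_N$. Let $M=N(\D,N)$, and let
$R$ be given by (F4) for sets of size at most $qN$ and subsequences of length
$M+1$. We show that $K_R$ is as required.

Fix an admissible $\beta$ with $\beta(\ow)=c$ and $\beta(\oy)=b$, and identify
terms with their values. Suppose that some $N$-tuple from $\Pos(K_R,c)$
violates $\pi_\D$. Then the displayed statement is true in every round
$i\leq R$. Let $B_i$ be the set of points chosen in round $i$, and let $L_i$ be
the set of locations of their certificates. No $B_i$ lies in a $b$-safe member
of $\D$.

Choose $i_0<\dots<i_M$ such that all pairwise intersections of the $L_{i_j}$
equal one set $L$. Then $L\subseteq\dom(K_{i_0})$. So the certificates of
rounds $i_1,\dots,i_M$ agree with $\beta(h)$ at all their locations in $L$.
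Certificates from two different such rounds share no other location, and hence
they are compatible.

By (C), every transversal of $B_{i_1},\dots,B_{i_M}$ lies on the graph of a
function in $S_b$, and thus in a $b$-safe member of $\D$. By
Lemma~\ref{lem:count} some $B_{i_j}$ lies in such a member, a contradiction.
\QED

\subsection{Most general solutions}

For the necessity statements we need one more notion. A solution $\sigma$ is
{\em confined} if there is a definable family $\D$ such that, for every
admissible $\beta$, the graph of $\sigma^\beta$ lies in a $\beta(\oy)$-safe
member of $\D$.

\begin{lem}\label{lem:confined}
Assume (H1) and (H2).
\begin{itemize}
\item[(i)] Every pointwise solution is confined.
\item[(ii)] If $\Phi$ has a confined exhaustive solution, then it has a
separator.
\item[(iii)] If $\Phi$ has the extension property and a confined most general
solution, then it has finite width.
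\end{itemize}
\end{lem}
{\em Proof:} (i) Write $\sigma(f)(z)=s(z,h(z),\ow)$, where $s$ has no function
variables and $\ow$ includes $\oy$. Let $\beta$ be admissible and
$c=\beta(\ow)$. The set $D_c$ of all points $(z,s(z,x,c))$, with $z$ and $x$
arbitrary, includes the graph of $\sigma^\beta$. The value $h(z)$ can be chosen
separately at each site. So every functional subset of $D_c$ lies on the graph
of a function in $S_{\beta(\oy)}$, and $D_c$ is $\beta(\oy)$-safe.

\smallskip\noindent
(ii) The confining family $\D$ is a cover, so $\pi_\D$ is a separator.

\smallskip\noindent
(iii) Let $\sigma$ be most general and confined by $\D$, and let $g\in S_b$ be
definable. By (H1), $g(z)=s(z,c)$ for terms $s(z,w)$ with fresh variables $w$.
Let $\chi(w,\oy)$ be a quantifier-free formula saying that $z\mapsto s(z,w)$
satisfies $\Phi$. Then
\[
\mu(f)(z)=\ite{\chi(w,\oy)}{s(z,w)}{\sigma(f)(z)}
\]
is a solution, and hence an instance of $\sigma$. Evaluating at $w=c$ and
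$\oy=b$ shows that $g=\sigma^\beta$ for some $\beta$ with $\beta(\oy)=b$.

By the extension property, every non-empty finite partial solution for $b$ thus
lies in a $b$-safe member of $\D$. By Lemma~\ref{lem:count} there is no free
matching of size $N(\D,k)$. \QED

\begin{thm}\label{thm:main}
Assume (H1)--(H3). The constraint $\Phi$ has an exhaustive pointwise solution
if and only if it has a separator.

If it has a separator, in particular if it has finite width, then
$\exists f\,\Phi$ is equivalent to a quantifier-free formula $\psi(\oy)$, and
there is a solution
\[
\sigma(f)(z)=\ite{\theta(z,f(z),\ou,\oy)}{f(z)}{s(z,\ou,\oy)}
\]
with the following properties:
\begin{itemize}
\item[(i)] $\sigma$ is most general. More precisely, for every solution $\mu$,
pointwise or not, there are terms $r$ such that
$\sigma(f)[f\mapsto\mu(f),\,\ou\mapsto r]$ and $\mu(f)$ are equal under the
condition $\psi$.
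\item[(ii)] Let $\psi(b)$ hold, and let $F_c(g)$ be the value of $\sigma(f)$
for $f=g$, $\ou=c$ and $\oy=b$. Then
\begin{itemize}
\item[(a)] $F_c(g)\in S_b$ and $F_c(F_c(g))=F_c(g)$ for all $c$ and all $g$;
\item[(b)] for every $g\in S_b$ there is $c$ with $F_c(g)=g$.
\end{itemize}
\end{itemize}
If the separator has length $1$, then (H1) suffices and $\ou$ is empty.
\end{thm}
{\em Proof:} Necessity is Lemma~\ref{lem:confined}(i) and (ii). Conversely,
suppose that $\Phi$ has a separator. Lemma~\ref{lem:cover} gives a cover $\D$.
Let $N=N(\D,k)$, and apply Lemma~\ref{lem:cover} again, now to the separator
$\pi_\D$. We obtain a quantifier-free formula $\eta(v,\ou,\oy)$ such that for
every $b$:
\begin{description}
\item[($*$)] Every non-empty set $S$ with $S^N\subseteq\pi_\D(A,b)$ lies in a
$b$-safe set $\eta(A,c,b)$.
\end{description}
This applies in particular to the graph of every $g\in S_b$.

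Let $\alpha(\ou,\oy)$ be a quantifier-free formula saying that
$\eta(A,\ou,\oy)$ is $\oy$-safe and has a point at every site. Let $\psi(\oy)$
be a quantifier-free equivalent of $\exists\ou\,\alpha$. If
$S_b\neq\emptyset$, then $\psi(b)$ holds by ($*$). If $\alpha(c,b)$ holds, then
choosing one point of $\eta(A,c,b)$ at each site gives a function in $S_b$. So
$\psi$ is equivalent to $\exists f\,\Phi$.

Let $u_0(\oy)$ be witnessing terms for $\exists\ou\,\alpha$. We apply the
substitution of \cite{SS26} to $\alpha$ and put
\[
u^*=\ite{\alpha(\ou,\oy)}{\ou}{u_0(\oy)},\qquad
\theta(z,x,\ou,\oy)=\eta((z,x),u^*,\oy).
\]
Let $s(z,\ou,\oy)$ be witnessing terms for $\exists x\,\theta$. This defines
$\sigma$.

\smallskip\noindent
(ii) If $\psi(b)$ holds, then for every $c$ the set $\theta(A,c,b)$ is $b$-safe
and has a point at every site. The graph of $F_c(g)$ lies in this set, and
$F_c$ fixes every function whose graph lies in it. This proves (a), so $\sigma$
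is a solution. For $g\in S_b$, ($*$) gives $c$ such that $\alpha(c,b)$ holds
and the graph of $g$ lies in $\eta(A,c,b)=\theta(A,c,b)$. This proves (b), so
$\sigma$ is exhaustive.

\smallskip\noindent
(i) Let $\mu$ be a solution, and let $K$ be the list of terms from
Lemma~\ref{lem:query}. Let $r$ be witnessing terms for
\[
\exists\ou\,\bigl(\alpha(\ou,\oy)\wedge\Pos(K,\ow)\subseteq\eta(A,\ou,\oy)\bigr).
\]
Let $\beta$ be admissible and $b=\beta(\oy)$. By Lemma~\ref{lem:query} and
($*$), the set $\Pos(K,\beta(\ow))$ lies in a $b$-safe set $\eta(A,c,b)$. It
includes the graph of $\mu^\beta$, so it has a point at every site, and
$\alpha(c,b)$ holds. The displayed formula is therefore true under $\beta$.

Let $c'$ be the value of $r$ under $\beta$. Then $\alpha(c',b)$ holds, and the
graph of $\mu^\beta$ lies in $\eta(A,c',b)=\theta(A,c',b)$. Hence
$F_{c'}(\mu^\beta)=\mu^\beta$, which is the claim.

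\smallskip
Finally, let $\pi$ be a separator of length $1$. The set $\pi(A,b)$ is $b$-safe
by (S2), and includes the graph of every $g\in S_b$ by (S1). Take $\theta=\pi$,
let $\psi$ be equivalent to $\forall z\exists x\,\pi$, and let $s$ witness
$\exists x\,\pi$. Under the condition $\psi$, the resulting $\sigma$ maps every
function into $S_b$ and fixes $S_b$. This gives (i) and (ii). \QED

\medskip
For $k=1$ the formula $\phi$ is itself a separator of length $1$. For $d=0$ and
$k=1$ the theorem thus yields $\sigma(x)=\ite{\phi(x,\oy)}{x}{s}$, and (i) and
(ii) become the two parts of \cite[Theorem~3]{SS26}.

\begin{thm}\label{thm:width}
Assume (H1)--(H3), and let $\Phi$ have the extension property. Then $\Phi$ has
a pointwise most general solution if and only if it has finite width.
\end{thm}
{\em Proof:} Use Theorem~\ref{thm:main} and Lemma~\ref{lem:confined}(i) and
(iii). \QED

\begin{ex}[Example~\ref{ex:finite}(1) ctd.]
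For $f(z_1)-f(z_2)\leq y$ in $LI(\R)$, the horizontal closed bands form a
cover, and ($*$) holds for the formula $u\leq x\leq u+y$. So under the
condition $y\geq0$,
\[
\sigma(f)(z)=\ite{u\leq f(z)\leq u+y}{f(z)}{u}
\]
is a most general solution.

The dependence of $c$ on $g$ in (ii)(b) cannot be avoided. Suppose that some
term with $q$ occurrences of $f$, for $y=1$ and fixed values of its other
variables, maps every function into $S_1$ and fixes $S_1$. Let $g_z^{\pm}$ have
the value $\pm1$ at $z$ and $0$ elsewhere. Let $Q^{\pm}(z)$ be the set of at
most $q$ sites which are read when the term is evaluated at $z$ for
$f=g_z^{\pm}$. Among $2q+2$ sites there are $z\neq z'$ with $z'\notin Q^+(z)$
and $z\notin Q^-(z')$, since at most $2q(2q+2)$ ordered pairs are excluded. For
$f=g_z^++g_{z'}^-$ the term takes both values $1$ and $-1$, a contradiction.
\EOE
\end{ex}

\section{Closed constraints}
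\label{sec:closed}

A solution which is not pointwise can use function variables to share
information between sites. We show that this does not help for closed
constraints. In this section $\A$ is an o-minimal structure on $(\R,<)$, such
as the two real structures in Example~\ref{ex:theories}. We use two standard
properties \cite{vdD}: countable definable sets are finite, and the finite
members of a definable family have bounded size.

We call $\Phi$ {\em closed} if $\phi(A,b)$ is topologically closed for every
$b$. This holds when $\phi$ is built by $\wedge$ and $\vee$ from linear or
polynomial equations and non-strict inequalities.

\begin{lem}\label{lem:closed}
Let $\A$ be an o-minimal structure on $(\R,<)$, and let $\Phi$ be closed. Then
every solution $\mu$ is confined.
\end{lem}
{\em Proof:} We use the notation of Section~\ref{sec:cert}. Fix an admissible
$\beta$ with $\beta(\ow)=c$ and $\beta(\oy)=b$. For a finite
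$K\subseteq\beta(h)$, let $X(K)$ be the set of pairs $(v,\kappa)$ such that
$\kappa$ is a certificate for $v$ compatible with $K$. We give $X(K)$ the
Euclidean subspace topology. Call a location $\ell$ {\em pinned} for $K$ if,
for some $i\leq q$, the closed subset of $X(K)$ on which the $i$-th location
equals $\ell$ has non-empty interior in $X(K)$.

For fixed $i$ these interiors are pairwise disjoint, so only countably many
locations are pinned. The set of pinned locations is definable uniformly in $K$
and $c$. Hence it is finite, and its size is bounded in terms of $\mu$ and
$|K|$. Let $K_0=\emptyset$, and let $K_{r+1}$ extend $K_r$ by the values of
$\beta(h)$ at all locations pinned for $K_r$. The size of $K=K_{q+1}$ is
bounded independently of $\beta$. So the sets $\Pos(K,c)$ lie in one definable
family, and it remains to show that $\Pos(K,c)$ is $b$-safe.

\smallskip\noindent
{\em Claim. Let $v\in\Pos(K,c)$, let $U$ be a neighbourhood of $v$, and let
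$L\supseteq\dom(K)$ be a finite set of locations. Then some $v'\in U$ has a
certificate $\kappa'$ all of whose entries with location in $L$ belong to $K$.}

\smallskip
Let $(v,\kappa)\in X(K)$, where $\kappa$ has locations $\ell_1,\dots,\ell_q$.
The $q+1$ sets $\dom(K_{r+1})\setminus\dom(K_r)$, for $0\leq r\leq q$, are
disjoint, so one of them contains no $\ell_i$. For this $r$, every $\ell_i$
outside $\dom(K_r)$ is not pinned for $K_r$.

We have $(v,\kappa)\in X(K_r)$. Choose an open neighbourhood $W$ of
$(v,\kappa)$ in $X(K_r)$ so small that for all $(v',\kappa')\in W$ we have
$v'\in U$, and the $i$-th location $\ell'_i$ of $\kappa'$ lies in $L$ only if
$\ell'_i=\ell_i$. For each $\ell_i\notin\dom(K_r)$, the condition
$\ell'_i=\ell_i$ defines a nowhere dense subset of $X(K_r)$. Finitely many such
sets cannot cover $W$, so some $(v',\kappa')\in W$ avoids them all. Every
location of $\kappa'$ in $L$ then lies in $\dom(K_r)$, and $\kappa'$ is
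compatible with $K_r$. This proves the claim.

\smallskip
Now suppose that $v_1,\dots,v_k\in\Pos(K,c)$ violate $\phi$ for $\oy=b$. Since
$\Phi$ is closed, there are neighbourhoods $U_j$ of the $v_j$ such that every
tuple in $U_1\times\dots\times U_k$ violates $\phi$. For $j=1,\dots,k$ in turn,
apply the claim to $v_j$ and $U_j$, where $L$ consists of $\dom(K)$ and the
locations of $\kappa'_1,\dots,\kappa'_{j-1}$. Each $\kappa'_j$ is compatible
with $K$, and any location shared by two of them lies in $\dom(K)$. So they are
pairwise compatible. By (C) the points $v'_1,\dots,v'_k$ lie on the graph of a
function in $S_b$, although they violate $\phi$. This is a contradiction. \QED

\medskip
A set of solutions is {\em complete} if every solution is an instance of one of
its members. It is {\em minimal} if no member is more general than another.

\begin{thm}\label{thm:closed}
Let $\A$ be an o-minimal structure on $(\R,<)$ satisfying (H1)--(H3), and let
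$\Phi$ be closed.
\begin{itemize}
\item[(i)] $\Phi$ has an exhaustive solution if and only if it has a separator.
\item[(ii)] Suppose that $\Phi$ has the extension property. Then it has a most
general solution if and only if it has finite width. If it has infinite width
and at least one solution, then it has no minimal complete set of solutions.
\end{itemize}
\end{thm}
{\em Proof:} The equivalences follow from Theorem~\ref{thm:main} and
Lemmas~\ref{lem:confined} and~\ref{lem:closed}. Any two solutions
$\sigma_1,\sigma_2$ are instances of the solution
$\ite{w\approx0}{\sigma_1(f)(z)}{\sigma_2(f)(z)}$, where $w$ is fresh. So a
non-empty minimal complete set has exactly one member, and this member is most
general. \QED

\begin{ex}
The following constraints are closed and have the extension property, constant
solutions and infinite width. By Theorem~\ref{thm:closed} they have no most
general solution and no minimal complete set of solutions.
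\begin{enumerate}
\item {\em Monotonicity:} $z_1\geq z_2\vee f(z_1)\leq f(z_2)$. Finite partial
solutions extend to step functions. The conflicts
$C_i=\{(2i,2i+1),(2i+1,2i)\}$ form free matchings of every size.
\item {\em The Lipschitz condition} $|f(z_1)-f(z_2)|\leq|z_1-z_2|$. A finite
partial solution with points $(z_i,a_i)$ extends to $\min_i(a_i+|z-z_i|)$. Take
$C_i=\{(4i,0),(4i+1,2)\}$.
\item Over the real field, the range constraint $\|f(z_1)-f(z_2)\|\leq2$ with
values in the Euclidean plane. Let $e_1,\dots,e_t$ be pairwise non-parallel
unit vectors. Let $C_i$ have the values $\pm(1+\eps)e_i$, with all $2t$ sites
distinct. For small $\eps>0$ this is a free matching. \EOE
\end{enumerate}
\end{ex}

\begin{ex}
Neither hypothesis on $\Phi$ in Theorem~\ref{thm:closed}(ii) can be omitted.

The constraint $z_1\approx-z_2\rightarrow f(z_1)\approx f(z_2)$ has the
extension property but is not closed. The conflicts $\{(i,0),(-i,1)\}$, for
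$i\geq1$, show that its width is infinite. Still, $\sigma(f)(z)=f(|z|)$ is a
most general solution.

The conjunction of monotonicity with $|z_1|\leq1\vee f(z_1)\approx0$ is closed,
and has free matchings of every size with sites in $[-1,1]$. Only the zero
function satisfies it, so $\sigma(f)(z)=0$ is most general. Here ``$v$ has
value $0$'' is a separator. \EOE
\end{ex}

\section{Deciding finite width in linear real arithmetic}
\label{sec:decide}

Infinite width is a Ramsey-type statement. Related decision procedures are
known for binary relations in linear arithmetic \cite{BGLZ} and for sequences
of real numbers \cite{BM}. We need tuples and relations of any arity, and we
reduce to rapidly growing sequences in the spirit of \cite{BM,JT}.

\begin{lem}\label{lem:ramsey}
Let $\chi(w_1,\dots,w_r)$ be a formula of $LI(\R)$, where $r\geq2$ and each
$w_i$ ranges over $\R^p$. It is decidable whether there are arbitrarily long
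finite sequences in $\R^p$ all of whose subsequences of length $r$ satisfy
$\chi$.
\end{lem}
{\em Proof:} Eliminate quantifiers and {\sf ite} operations. Add a coordinate
which is required to be constant and positive, and use it in place of $1$. We
may then assume that $\chi$ is a Boolean combination of homogeneous linear
inequalities with rational coefficients.

A {\em pattern} consists of:
\begin{itemize}
\item disjoint sets $I,J$ of size at most $p$, and vectors $c_m\in\R^p$ for
$m\in I\cup J$;
\item a linear order on the symbols $X_m$ ($m\in I$) and $X_{m,i}$ ($m\in J$,
$i\geq1$) which is preserved by order-preserving changes of the indices $i$.
\end{itemize}
The sign of a linear combination of symbols is the sign of the coefficient of
the largest symbol occurring in it. The pattern is {\em good} if
$\chi(w_1,\dots,w_r)$ holds for
\begin{equation}
w_i=\sum_{m\in I}c_mX_m+\sum_{m\in J}c_mX_{m,i}. \label{eq:pattern}
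\end{equation}
The order is determined by its restriction to the indices $1,2$, and
transitivity can be checked on the indices $1,2,3$. So we can list the finitely
many orders. For each of them, being good is a Boolean combination of rational
linear inequalities in the $c_m$. Hence the existence of a good pattern is
decidable. We show that it is equivalent to the condition in the lemma.

In a good pattern, all subsequences of length $r$ of (\ref{eq:pattern}) satisfy
$\chi$. An initial segment involves finitely many symbols. Replacing them, in
order, by $\lambda,\lambda^2,\dots$ for a large real $\lambda$ preserves all
relevant signs.

Conversely, suppose that arbitrarily long sequences exist. By Ramsey's theorem
and compactness, some ordered $\R$-vector space contains a sequence of
$p$-tuples $w_i$, indexed by ${\mathbb Q}\cup\{\pm\infty\}$, whose increasing
$r$-tuples satisfy $\chi$ and which is {\em indiscernible}: the sign of a real
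linear combination of its coordinates depends only on the relative order of the
indices involved.

Write $a\ll a'$ if $N|a|<|a'|$ for all $N\in{\mathbb N}$. For non-zero $a,a'$
write $a\sim a'$ if neither $a\ll a'$ nor $a'\ll a$. In this case
$a-\lambda a'\ll a'$ for some $\lambda\in\R$. It follows that every
finite-dimensional subspace has a basis of positive, pairwise inequivalent
elements.

Apply this to the span of the coordinates of $w_2-w_1$. After an invertible
real change of coordinates, each coordinate $x_{m,i}$ of $w_i$ is constant or
strictly increasing in $i$. Moreover, the gaps $x_{m,2}-x_{m,1}$ of the
increasing coordinates are pairwise inequivalent. Let $J$ be the set of
increasing coordinates.

Fix $m\in J$ and omit it from the notation. Suppose that
$x_2-x_1\sim x_3-x_2$. By indiscernibility there is $N$ such that for all
integers $j\geq2$,
\[
x_{j+1}-x_j\geq(x_j-x_1)/N\geq(x_2-x_1)/N
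\quad\text{and}\quad x_{j+1}-x_2\leq N(x_2-x_1).
\]
This is impossible for large $j$. So one of two cases holds, for all rational
$i<j$:
\begin{itemize}
\item If $x_2-x_1\ll x_3-x_2$, put $X_i=x_i-x_{-\infty}$. Then
$X_i\ll X_j\sim x_j-x_i$.
\item If $x_3-x_2\ll x_2-x_1$, put $X_i=x_{+\infty}-x_i$. Then
$X_j\ll X_i\sim x_j-x_i$.
\end{itemize}
Each coordinate of $w_i$ is now a constant, or a constant $\pm X_{m,i}$. These
$p$ constants are coordinates of $w_{\pm\infty}$. Let $X_m$, for $m\in I$, be a
basis of their span consisting of positive, pairwise inequivalent elements.
Then $w_i$ has the form (\ref{eq:pattern}), also in the original coordinates.

All the elements $X_m$ and $X_{m,i}$ are pairwise inequivalent. Indeed, suppose
first that $X_{m,i}\sim X$, where $X$ does not involve the index $i$. By
indiscernibility $X_{m,i'}\sim X$ for some nearby $i'\neq i$. Then
$X_{m,i}\sim X_{m,i'}$, which is false. Suppose next that
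$X_{m,i}\sim X_{m',i}$ with $m\neq m'$. This then holds for all $i$, so $m$ and
$m'$ fall under the same case above. Their gaps are therefore equivalent,
contrary to our choice of coordinates.

So $\ll$ orders these elements linearly, and it determines the signs of their
linear combinations. By indiscernibility we have obtained a good pattern. \QED

\begin{thm}\label{thm:decide}
In $LI(\R)$ it is decidable whether a constraint $\Phi$ has finite width. If it
has, the formula $\psi$ and the most general solution $\sigma$ of
Theorem~\ref{thm:main} can be computed.

Consequently, the existence of a most general solution is decidable for closed
constraints which are known to have the extension property, and in particular
for all closed range constraints.
\end{thm}
{\em Proof:} Let $r=\max(k,2)$, and let $w$ encode a value $b$ together with a
$k$-tuple of points. Let $\chi(w_1,\dots,w_r)$ say that the values $b$ coincide
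and that the $r$ tuples form a free matching for $b$. A set of points is a
partial solution iff all its subsets of size at most $r$ are. So a sequence of
length at least $r$ encodes a free matching iff all its subsequences of length
$r$ satisfy $\chi$. Lemma~\ref{lem:ramsey} therefore decides whether the width
is infinite.

If the width is finite, test the sentences ``there is a free matching of size
$t$'' for $t=1,2,\dots$ until one is false. This gives a separator. The rest of
the construction is effective. VC-dimensions are found by the same kind of
search, the bounds in (F2) and Lemma~\ref{lem:count} are computable, the
families for (H3) are described in Example~\ref{ex:theories}, and witnessing
terms can be found by enumeration. The last statement follows from
Theorem~\ref{thm:closed}(ii). \QED

\section{Conclusion}
\label{sec:conclusion}

Under (H1)--(H3) we extended the construction of most general solutions in
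\cite{SS26} from finitely many unknowns to unknown functions under universal
quantifiers. A pointwise substitution describes all solutions exactly when the
constraint has a separator, and it can then be chosen most general. For closed
constraints with the extension property over o-minimal structures on $\R$,
finite width characterizes the existence of a most general solution of any
form. In linear real arithmetic finite width is decidable.

Several questions remain open. For constraints which are not closed we have no
criterion that covers solutions of arbitrary form. Our parameters are
individual variables, so Example~\ref{ex:finite}(3) settles the non-flat case
raised in \cite[Section~6]{SS26} only when the unknowns are the only
uninterpreted function symbols. Finally, the terms obtained from
Lemma~\ref{lem:cover} are large, and we have not determined how large they need
to be.

\end{document}
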